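\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tY}{\widetilde{Y}}

\title{Exact Constants for Online Selective Classification:\\ Two Integer Dimensions and a Transition at $\sqrt{T}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the trade-off between mistakes and abstentions in online selective classification can be improved for each individual class. In this model, due to Gangrade, Kag, Cutkosky and Saligrama, labels are revealed only on abstention, and the learner competes with the error-free member of a class that abstains least. Their results place the optimal number of mistakes, for a class of size $N$ and $R$ excess abstentions in $T$ rounds, between $\Omega(T/R)$ and $\tilde O(NT/R)$.

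We show that for every learnable class and $R=T^\alpha$ with $\alpha\in(0,1)\setminus\{1/2\}$, the optimum against adaptive adversaries is $(k+o(1))T/R$ for an \emph{integer} $k$. This integer is one combinatorial dimension of the class when $\alpha<1/2$ and another when $\alpha>1/2$, and we construct classes for which the two are arbitrarily far apart. Every fixed finite class has constant $1$, and has constant $1/e$ against stochastic adversaries. Over classes of size $T^\kappa$, the worst-case constant is the staircase $\lceil \kappa/\min(\alpha,1-\alpha)\rceil$, away from its jumps.
\end{abstract}

\section{Introduction}

Consider a small model that answers a stream of requests, and may forward any of them to an expensive but reliable service. Some requests must be forwarded because the small model cannot handle them. Others are forwarded as spot checks, since local errors would otherwise never come to light. An operator who can afford $R$ unnecessary calls over $T$ requests would like to know how many errors must be tolerated, and which features of the local model class affect this number.

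Gangrade et al.~\cite{GKCS} formalised this as online selective classification with limited feedback. They showed that $\Omega(T/R)$ mistakes are unavoidable. For a class of $N$ classifiers on a domain $\X$, their scheme \textsc{vue} makes $\tilde O(\min(N,|\X|)\,T/R)$ mistakes against adaptive adversaries. This settles the exponent of $T$. They left open the dependence on the class, and pointed to classes of finite Littlestone dimension as the natural extension.

We find the factor multiplying $T/R$ exactly, for every class. It is an integer, and it counts, roughly, how many times in succession an adversary can conceal an error among a very large number of places. Two ways of counting arise. When $R\gg\sqrt T$, the competitor may deal with a concealed error by abstaining. When $R\ll\sqrt T$, it must predict the correct label, since otherwise the learner gains enough on the competitor to pay for many more checks. The constant therefore jumps at $R=\sqrt T$, and the jump can be of any size. For a fixed finite class both counts equal $1$, so that $N$, $|\X|$ and the Littlestone dimension all disappear from the leading term.

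The lower bound inserts $k$ exchangeable bursts of errors into the stream, and uses van der Corput's inequality to show that no timing of the checks does better than $T/R$ mistakes per burst. The matching schemes check at a low rate until they can certify that every error-free competitor has abstained often on rounds where the learner was willing to predict. They then spend this credit on a much higher rate. We also find the exact constant for finite classes under stochastic data, and for the worst class of polynomial size.

\subsection{Related Work}

The bounds of \cite{GKCS} are the best published ones that we know of in this model. Their lower bound uses a single context with noisy labels. We show in \S\ref{sec:stoch} that this construction is asymptotically exact for finite classes and stochastic data, and that it loses a factor of $e$ against adaptive adversaries.

The closest work elsewhere is on apple tasting \cite{HLL}. Raman et al.~\cite{RSRT} introduced the \emph{effective width} $w$ of a binary class. For $2\le w<\infty$ and large $T$, they place the optimal number of errors on realisable data between $\frac18\sqrt{(w-1)T}$ and $(2+o(1))\sqrt{(w-1)T}$. Similar unbalanced trees define the extended Littlestone dimension of Zhang and Chaudhuri \cite{ZC}, which characterises the full-feedback trade-off between mistakes and abstentions studied by Sayedi et al.~\cite{SZB}. Our combs, and Lemma~\ref{lem:chain}, are adaptations of these trees and their optimal algorithms. Those characterisations rely on the feedback revealing the value of the competitor. Here a label never tells the learner that the competitor did predict, and excess abstention can be negative. The latter feature is what produces two different dimensions.

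Random querying goes back to \cite{HLL} and to label-efficient prediction \cite{CLS}. Our schemes contain a subroutine built from the \textsc{prod} update \cite{CMS}; Chase and Mehalel \cite{CM} use related weights for apple tasting. Its restarts are paid for by negative regret, an idea found in \cite{LWZ}, and stages that double the learner's advantage over all experts appear in \cite{Few}. Guessing the updates of a full-information learner, as we do in \S\ref{sec:small}, follows \cite{BPS,ABDMNY}. Finally, tight mistake--abstention trade-offs were recently obtained for streams with adversarial injections \cite{BEGNY}. That model has no abstaining competitor, and its limited-feedback version withholds the label on abstention.

\section{Setting, and Problem Formulation}

\textbf{Setup} Let $\Y=\{1,\dots,K\}$ with $K\ge2$, and let the context space $\X$ be countable, to avoid questions of measurability. A class $\F$ is a possibly infinite set of maps $\X\to\Y\cup\{\bot\}$, where $\bot$ denotes abstention. It contains the all-abstaining map $f_\bot$ and at least one other. We call $\F$ a \emph{gating class} if there is one predictor $g:\X\to\Y$ such that $f(x)\in\{g(x),\bot\}$ for all $f\in\F$ and $x\in\X$.

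\medskip\noindent\textbf{The Game} The horizon $T\ge2$ is known. In round $t$ the adversary chooses $(X_t,Y_t)$. The learner sees $X_t$, plays $\widehat Y_t\in\Y\cup\{\bot\}$, and sees $Y_t$ if and only if $\widehat Y_t=\bot$. An \emph{adaptive} adversary may use all earlier contexts, labels and actions. A \emph{stochastic} one draws the pairs independently from a law unknown to the learner.

\medskip\noindent\textbf{Performance Metrics} Let $M_T$ count the rounds with $\widehat Y_t\notin\{\bot,Y_t\}$, and $A_T$ those with $\widehat Y_t=\bot$. A classifier $f$ is \emph{error-free} if $f(X_t)\in\{\bot,Y_t\}$ for all $t\le T$. The competitor $f^*$ is an error-free member of $\F$ with the fewest abstentions, and $A_T^*$ is their number. We study
\[
\M(\F,T,R):=\inf\big\{M:\text{ some learner has }\E[A_T-A_T^*]\le R\text{ and }\E[M_T]\le M\text{ for all adaptive adversaries}\big\},
\]
and its analogue $\M_{\rm iid}$ for stochastic adversaries.

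\medskip\noindent\textbf{Experts} Consider complete binary trees with a context at each internal node, and two distinct values from $\Y\cup\{\bot\}$ on the edges leaving it. The Littlestone dimension of $\F$ is the supremum of the depths of such trees in which every root-to-leaf path agrees with some $f\in\F$. An \emph{expert} $\xi$ outputs a value $\xi_t\in\Y\cup\{\bot\}$ determined by $X_1,\dots,X_t$. We use the following known fact \cite{BPS,DSBS}. If the Littlestone dimension is $d<\infty$, then for each $T$ there is a set $\mathcal E$ of at most $(1+(K+1)T)^d$ experts such that, for every $f\in\F$ and every context sequence, some $\xi\in\mathcal E$ has $\xi_t=f(X_t)$ for all $t\le T$. For finite $\F$ we may instead take $\mathcal E=\F$. Write
\[
N:=|\mathcal E|\ge2,\qquad B:=32\log_2N\,\log_2T .
\]
For a fixed class of finite Littlestone dimension, $B=O(\log^2T)$.

\medskip\noindent\textbf{Two Dimensions} The constants in our results are defined by the following objects.

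\begin{definition}[Combs]
Fix a width $m\ge2$, and let $V\subseteq\F$. A comb of order $1$ in $V$ is a pair $(x,y)\in\X\times\Y$ such that $f(x)=y$ for some $f\in V$. A comb of order $k+1$ in $V$ consists of $m$ \emph{teeth} $(x_i,y_i,z_i)\in\X\times\Y\times\Y$ with $y_i\ne z_i$, together with a comb of order $k$ in each of the classes
\[
V_i:=\{f\in V: f(x_j)=y_j\text{ for all }j<i,\ \ f(x_i)\in\{z_i,\bot\}\},\qquad i=1,\dots,m .
\]
\emph{Strict} combs are defined by the same recursion, with $f(x_i)=z_i$ in place of $f(x_i)\in\{z_i,\bot\}$.
\end{definition}

Let $D_m(V)$ and $D^\circ_m(V)$ be the suprema of the orders of combs and of strict combs of width $m$ in $V$. Both are set to $0$ if $V\subseteq\{f_\bot\}$, and otherwise we call $V$ \emph{live}. Both are non-decreasing in $V$ and non-increasing in $m$. Define
\[
D(\F):=\min_{m\ge2} D_m(\F),\qquad D^\circ(\F):=\min_{m\ge2} D^\circ_m(\F),
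\]
so that $1\le D^\circ\le D$. The following is shown in \S\ref{app:combs}.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*),nosep]
\item $|\F|\ge m^{D_m(\F)-1}$. In particular, finite classes have $D^\circ=D=1$.
\item If $\F$ has finite Littlestone dimension, then $D_2(\F)<\infty$.
\item Let $\F_{a,c}$ consist of $f_\bot$ and all maps $\mathbb N\to\{1,2,\bot\}$ that take the value $2$ at most $a$ times and the value $\bot$ at most $c$ times. Then $D^\circ(\F_{a,c})=a+1$ and $D(\F_{a,c})=a+c+1$.
\end{enumerate}
\end{lemma}

\section{The Adversarial Case}

Our main result gives the asymptotic trade-off for every class.

\begin{theorem}\label{thm:main}
Fix $\F$ and $\alpha\in(0,1)$, and let $R=T^{\alpha+o(1)}$. If $\F$ has infinite Littlestone dimension, then $\M(\F,T,R)\ge T/4-R/2$. Otherwise,
\[
\lim_{T\to\infty}\frac{\M(\F,T,R)}{T/R}=\begin{cases}D^\circ(\F)&\text{if }\alpha<1/2,\\ D(\F)&\text{if }\alpha>1/2,\end{cases}
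\]
and for $\alpha=1/2$ all limit points of this ratio lie in $[D^\circ(\F),D(\F)]$.
\end{theorem}

The first claim is a standard argument, given in \S\ref{app:infinite}. The rest follows from Theorem~\ref{thm:lower} with $m=T$, Theorem~\ref{thm:upper} with a fixed $m$ such that $D_m=D$ and an arbitrarily small $\eps$, and Theorem~\ref{thm:small}. We first note two consequences.

\medskip\noindent\textbf{Finite classes} Every finite class has $\M=(1+o(1))T/R$, for all $\alpha\in(0,1)$. Thus, for guarantees in expectation, the factors $9N\log(2N/\delta)$ and $9|\X|\log(2|\X|/\delta)$ in Theorems 2 and 10 of \cite{GKCS} can be reduced to $1+o(1)$, and no further. The best common bound on mistakes and excess abstention is $(1+o(1))\sqrt T$.

\medskip\noindent\textbf{The transition} The class $\F_{a,c}$ has Littlestone dimension at most $a+c+1$, so every pair of integers $1\le D^\circ\le D$ occurs. For example, $\F_{0,c}$ is a fixed predictor together with a list of at most $c$ contexts to be forwarded. It incurs $(1+o(1))T/R$ mistakes when $\alpha<1/2$, but $(c+1+o(1))T/R$ when $\alpha>1/2$.

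\subsection{The lower bound}

Cut the game into \emph{runs}, each ending at an abstention. The learner receives no feedback until a run is over, so the adversary can change the label throughout a run without affecting the actions in it. Our adversary walks along the teeth of a comb, showing $(x_i,y_i)$ in successive runs. In a few runs it \emph{flips} the label to $z_i$, and then descends to the comb in $V_i$.

With $k-1$ flips a good competitor survives, so the learner may abstain only about $R$ times, and runs last about $T/R$ rounds on average. One more flip should then cost about $T/R$ mistakes. If the $k$ flips are exchangeable, each of them can be regarded as the additional one, and the total cost is $kT/R$. The difficulty is that the adversary must select a run before it starts, while the learner controls both the lengths and the number of the runs. We select a uniformly random round and then skip a random number of runs, with the triangular law that appears in van der Corput's inequality.

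In a comb that is not strict, the competitor may abstain throughout a flipped run. This allows the learner about $T/R$ further abstentions, which is negligible only when $R\gg\sqrt T$. The following is proved in \S\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$ and $\alpha\in(0,1)$, and let $R=T^{\alpha+o(1)}$. Let $\F$ and $m$ depend on $T$, and suppose that one of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
\item $D^\circ_m(\F)\ge k$ and $m/R\to\infty$.
\item $\alpha>1/2$, $D_m(\F)\ge k$ and $m/R\to\infty$.
\item $\alpha>1/2$, $\F$ is a gating class, $D_m(\F)\ge k$ and $mR/T\to\infty$.
\end{enumerate}
Then $\M(\F,T,R)\ge(k-o(1))\,T/R$.
\end{theorem}

\subsection{A scheme that attains $D$}\label{sec:upper}

Algorithm~\ref{alg:main} separates two decisions. A weighted vote of the experts decides whether to \emph{propose} a label. An \emph{auditor} then sets the probability $\rho_t$ with which the proposal is replaced by an abstention. We call a round with $S_t=1$ a proposal. It is \emph{audited} if $C_t=1$, and \emph{wrong} if $\tY_t\neq Y_t$.

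\begin{algorithm}[ht]
\caption{\textsc{propose-and-audit}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs}: experts $\mathcal E$, an auditor.
\State \textbf{Initialise}: $\eta\gets1$, and $w^\xi\gets1$ for all $\xi\in\mathcal E$.
\For{$t=1,\dots,T$}
\State $\pi_t\gets$ the fraction of the total weight on experts with $\xi_t\ne\bot$, and $s_t\gets 4\pi_t/(1+3\pi_t)$.
\State $\tY_t\gets$ a label in $\Y$ that is output by the greatest weight of experts.
\State Give $(X_t,\tY_t)$ to the auditor, and receive $\rho_t$.
\State Toss $S_t\sim\mathrm{Bern}(s_t)$ and $C_t\sim\mathrm{Bern}(\rho_t)$ independently.
\State Play $\tY_t$ if $S_t=1$ and $C_t=0$. Otherwise play $\bot$.
\State Multiply $w^\xi$ by $1+\eta(1-s_t)$ if $\xi_t\ne\bot$, and by $1-\eta s_t/4$ if $\xi_t=\bot$.\label{line:reweight}
\State If $\bot$ was played, set $w^\xi\gets0$ whenever $\xi_t\notin\{\bot,Y_t\}$.\label{line:kill}
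\State If $S_t=1$, update the auditor.
\State If $\sum_\xi w^\xi\le N^{-2}$, halve $\eta$ and reset all weights to $1$.
\EndFor
\end{algorithmic}
\end{algorithm}

An auditor may raise an \emph{alarm} at the end of a round, after which it uses a fixed rate $b\le1/4$. The later audits are to be paid for by the learner's \emph{credit}
\[
G:=\sum_t S_t\ind\{f^*(X_t)=\bot\}.
\]
Put $n:=\lceil4bT\rceil$ and $S:=\sum_tS_t$. Define the \emph{shortfall} $\Delta$ to be $(\min(n,S)-G)_+$ if the alarm is raised, and $0$ otherwise. Let $W_0$ and $Q_0$ be the numbers of wrong proposals and of audited proposals up to and including the round of the alarm, or in the whole game if there is none. The following is proved in \S\ref{app:base}.

\begin{lemma}\label{lem:base}
For every such auditor and every adaptive adversary,
\begin{gather}
\E\sum_t\rho_tS_t\ind\{\tY_t\ne Y_t\}\le B,\label{eq:found}\\
\E[M_T]\le\E[W_0]+B/b,\qquad\quad \E[A_T-A_T^*]\le\E[Q_0]+\E[\Delta]/4+B.\label{eq:alarm}
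\end{gather}
\end{lemma}

By \eqref{eq:found}, the rounds that are audited at a rate much larger than $BR/T$ contribute $o(T/R)$ mistakes. The auditor can afford such a rate only rarely before the alarm, and must otherwise use a rate $p\approx R/T$. Each error found at that rate stands for $1/p$ wrong proposals. The auditor's task is therefore to raise the alarm, with a small shortfall, by the time it has found $D$ such errors.

For $V\subseteq\F$ write $V_{x,y}=\{f\in V:f(x)=y\}$ and $V^+_{x,y}=\{f\in V:f(x)\in\{y,\bot\}\}$. Call $(x,y)\in\X\times\Y$ \emph{doubtful} for a live class $V$ if $D_m(V^+_{x,z})=D_m(V)$ for some label $z\ne y$. Doubtful pairs are scarce, as we show in \S\ref{app:combs}.

\begin{lemma}\label{lem:chain}
Suppose a class $V$ starts as $\F$ and only shrinks. There are at most $(m-1)D_m(\F)$ steps in which $V$ is replaced by $V_{x,y}$ for a pair $(x,y)$ that is doubtful for $V$. The same holds with $D^\circ_m$ in place of $D_m$, and $V_{x,z}$ in place of $V^+_{x,z}$, throughout.
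\end{lemma}

\noindent\textbf{The first auditor} Keep $n$ copies of $\F$, and take rates $p,q\in(0,1]$. Treat a proposal as follows.
\begin{itemize}[nosep]
\item If $(X_t,\tY_t)$ is doubtful for some live copy, the proposal is \emph{doubtful} and has rate $q$. Whether or not it is audited, replace \emph{one} such copy $V$ by $V_{X_t,\tY_t}$.
\item Otherwise it is \emph{routine} and has rate $p$. If it is audited and wrong, replace \emph{every} live copy $V$ by $V^+_{X_t,Y_t}$.
\end{itemize}
Raise the alarm when no copy is live.

In the first step, a copy assumes that the competitor agrees with the proposal. Different copies make these assumptions in different rounds. So if all $n$ copies lose the competitor, then it disagreed with $n$ doubtful proposals. Few of those proposals were wrong, and on the others the competitor must have abstained. This gives the following bound, proved in \S\ref{app:first}.

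\begin{theorem}\label{thm:upper}
Let $\F$ have finite Littlestone dimension, $m\ge2$ and $\eps\in(0,1/6]$. If $5mD_m(\F)B^2\le\eps^3\min(R,T/R)$, then
\[
\M(\F,T,R)\le(1+8\eps)\,D_m(\F)\,T/R .
\]
\end{theorem}

\subsection{Attaining $D^\circ$ below $\sqrt T$}\label{sec:small}

When $R\ll\sqrt T$, an error found at rate $p$ stands for $1/p\gg R$ unseen errors. If the competitor abstained on a fair share of these, there is already ample credit. It is therefore tempting to restrict the copies to $V_{X_t,Y_t}$ in place of $V^+_{X_t,Y_t}$. This is unsound, because the adversary sees which errors were found, and can then steer towards a competitor that abstains on exactly those.

We instead imagine a \emph{ghost} learner, which receives the labels of its own independent sample of the proposals. The adversary cannot see this sample, so a competitor that gives little credit is unlikely to abstain anywhere in it. The auditor cannot see the ghost's labels either, but it can maintain a weighted set of guesses about the ghost's state. It raises the alarm when the total weight becomes too small to include the truth. This second auditor is described and analysed in \S\ref{app:second}.

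\begin{theorem}\label{thm:small}
Fix $\F$ of finite Littlestone dimension and $\alpha\in(0,1/2)$. If $R=T^{\alpha+o(1)}$, then
\[
\M(\F,T,R)\le(D^\circ(\F)+o(1))\,T/R .
\]
\end{theorem}

\section{The Stochastic Case}\label{sec:stoch}

Against stochastic data the learner can make all of its checks at the start. An error of probability $\gamma$ then goes unnoticed with probability about $e^{-\gamma R}$, and costs $\gamma Te^{-\gamma R}\le T/(eR)$ mistakes. One might expect to pay this separately for each region in which errors can occur. However, once a rare error is found in one large region, the learner knows that the competitor abstains there. It can then earn credit cheaply by continuing to predict in that region, and use the credit to check the others. The following is shown in \S\ref{app:stoch}.

\begin{theorem}\label{thm:stoch}
Fix a finite class $\F$ and $\alpha\in(0,1)$. If $R=T^{\alpha+o(1)}$, then $\M_{\rm iid}(\F,T,R)=(1/e+o(1))\,T/R$.
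\end{theorem}

For every finite class, an adaptive adversary therefore forces asymptotically $e$ times as many mistakes as a stochastic one.

\section{The dependence on $N$ in the adversarial case}

The size of the class does affect the leading term once it grows with $T$. For polynomial sizes, it does so in steps.

\begin{corollary}\label{cor:stairs}
Let $\alpha\in(0,1)$, $\tau=\min(\alpha,1-\alpha)$ and $\kappa>0$, and suppose that $\kappa/\tau$ is not an integer. For $\X=\mathbb N$,
\[
\sup_{|\F|\le T^\kappa}\M(\F,T,T^\alpha)=\big(\lceil\kappa/\tau\rceil+o(1)\big)\,T^{1-\alpha}.
\]
\end{corollary}

\begin{proof}
Let $k=\lceil\kappa/\tau\rceil$. For the upper bound, take $\mathcal E=\F$, $\eps=1/\ln T$ and $m=\lfloor T^\tau/\ln^8T\rfloor$. For large $T$, Lemma~\ref{lem:basic}(i) gives $D_m(\F)\le k$. Since $B=O(\log^2T)$, Theorem~\ref{thm:upper} applies.

For the lower bound, let $m=\lceil T^\tau\ln T\rceil$, and choose $k-1$ disjoint rows of $m$ contexts. Let $\F$ contain $f_\bot$ and all maps that equal $1$ except at exactly one context in each row. The exceptional value is $2$ if $\alpha\le1/2$, and $\bot$ if $\alpha>1/2$. Then $|\F|=m^{k-1}+1\le T^\kappa$ for large $T$. Using one row per level, with $y_i=1$ and $z_i=2$, gives a comb of order $k$. In the first case the comb is strict, and in the second $\F$ is a gating class. Apply Theorem~\ref{thm:lower}(a) or (c).
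\end{proof}

\section{Discussion}

The rate $T/R$ identified in \cite{GKCS} has an exact constant for each learnable class, and this constant depends on the budget only through the side of $\sqrt T$ on which it lies. Our guarantees are in expectation, as in the definition of achievability in \cite{GKCS}, and we make no high-probability claims. The schemes serve to identify the optimum. They need large horizons, and they evaluate comb dimensions, which may be computationally expensive.

Three cases remain open. We do not determine the constant at $\alpha=1/2$ when $D^\circ<D$, where the credit from one burst of errors is comparable to the whole budget. Corollary~\ref{cor:stairs} omits the points at which the staircase jumps. Finally, Theorem~\ref{thm:stoch} treats only finite classes, and we do not know which constants infinite classes can have under stochastic data.

\appendix

\section{Properties of Combs}\label{app:combs}

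\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(i) For $i<j$, members of $V_j$ take the value $y_i$ at $x_i$, and members of $V_i$ do not. So $V_1,\dots,V_m$ are disjoint, and the bound follows by induction. For finite $\F$, take $m>|\F|$.

(ii) A comb of width $2$ and order $k+1$ gives a complete binary tree of depth $k$: put $x_1$ at the root, and recurse into $V_1$ and $V_2$. Choose a function in the class at each leaf. For horizon $k$, some expert agrees with it along the path to that leaf. The functions at two leaves differ at the node where the paths split, so their experts are distinct. Hence $2^k\le(1+(K+1)k)^d$, which bounds $k$.

(iii) For the lower bounds, use fresh contexts at every level, with $y_i=1$ and $z_i=2$. For the upper bounds, take $m\ge a+2$ and a comb of order at least $2$ in some $V\subseteq\F_{a,c}$. The contexts $x_1,\dots,x_{m-1}$ are distinct. Indeed, if $x_j=x_i$ with $j<i<m$, then $V_m\ne\emptyset$ forces $y_j=y_i$, and so $V_i=\emptyset$. A member of $V_m$ takes the values $y_1,\dots,y_{m-1}$ on these contexts, so $y_i=1$ for some $i<m$. Thus some member of $V$ equals $1$ at $x_i$, while no member of $V_i$ does. Descend into $V_i$ and repeat. From a comb of order $k$ we obtain a function $f\ne f_\bot$ that differs from $1$ at $k-1$ distinct contexts, so $k-1\le a+c$. If the comb is strict, then $f$ equals $2$ at all of them, so $k-1\le a$.
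\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Suppose that $m$ such steps start from classes $V^1\supseteq\dots\supseteq V^m$ that all have $D_m=j$, where $1\le j<\infty$. Let $(x_i,y_i)$ be the doubtful pairs, and $z_i$ the labels that witness this. Every member of $V^i$ takes the value $y_l$ at $x_l$ for $l<i$. So, for the teeth $(x_i,y_i,z_i)$ in $V^1$, the $i$th class in the definition of a comb contains $(V^i)^+_{x_i,z_i}$, which has a comb of order $j$. Then $D_m(V^1)\ge j+1$, a contradiction. Hence there are at most $m-1$ steps for each $j$. The strict case is identical.
\end{proof}

\section{Lower Bounds Against Adaptive Adversaries}

Throughout this section, fix a learner with $\E[A_T-A_T^*]\le R$ and $\E[M_T]\le M$ against all adaptive adversaries. By averaging, these bounds also hold against adversaries that use private randomness.

\subsection{Infinite Littlestone dimension}\label{app:infinite}

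Take a tree of depth $T$ as in the definition of the dimension. At each node, assign distinct labels to the two edges, so that an edge whose value is not $\bot$ has that value as its label. The adversary follows a uniformly random path, and presents its contexts and labels. Every prediction is wrong with probability at least $1/2$, so $T-\E[A_T]\le2M$. A function that agrees with the path is error-free, and it abstains at most $T/2$ times in expectation. So $\E[A_T]\le R+T/2$, and $M\ge T/4-R/2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that $M\le kT/R$. Fix a comb of order $k$ and width $m$, strict in case (a). For the purpose of defining the adversary, regard a comb $(x,y)$ of order $1$ as having $m$ identical teeth $(x,y,z)$, with any $z\neq y$, each leading back to the same comb. Let $L=1$ in cases (a) and (b), and $L=\lceil T/(m-1)\rceil$ in case (c). Let $H=\lceil\sqrt R\,\rceil$.

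\medskip\noindent\textbf{The adversary} Run $i$ consists of the rounds after the $(i-1)$th abstention, up to and including the $i$th abstention or the end of the game. Only runs $1,\dots,A_T+1$ can be non-empty. Let $i(t)$ be the index of the run that contains round $t$.

A \emph{trigger} is a pair $(\sigma,h)$ of independent random variables. Here $\sigma$ is uniform on $\{1,\dots,T\}$, and $h\in\{1,\dots,H-1\}$ has probabilities $2(H-h)/(H(H-1))$. The trigger \emph{points at} run $i(\sigma)+h$. Since $h\ge1$, whether a trigger points at a run is known before the run begins.

The adversary $\mathfrak A_j$ privately draws $j$ independent triggers, and starts at the first tooth. Suppose that it is at tooth $a$ of some comb when a run begins. It shows $x_a$ throughout the run.
\begin{itemize}[nosep]
\item If some trigger points at the run, the run is \emph{flipped} and its label is $z_a$. Afterwards the adversary moves to the first tooth of the comb in $V_a$.
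\item Otherwise the label is $y_a$. Afterwards the adversary moves to tooth $a+1$ if it has spent at least $L$ rounds at tooth $a$, and stays where it is if not.
\end{itemize}
There is one exception. Instead of moving to tooth $m$, the adversary \emph{freezes}: it shows $(x_{m-1},y_{m-1})$ for the rest of the game, and flips no further runs.

Unless stated otherwise, expectations below refer to the game against $\mathfrak A_{k-1}$. Let $u_i$ be the number of correct predictions in run $i$ if that run is neither flipped nor frozen, and let $u_i=0$ for all other integers $i$. Put $U=\sum_iu_i$.

\medskip\noindent\textbf{Step 1: $\E[A_T]\le(1+o(1))R$ and $\E[U]\ge(1-o(1))T$.} There are at most $k-1$ flipped runs. Compare $\mathfrak A_{k-1}$ with the adversary that uses $y_a$ in place of $z_a$ in the $j$th of them. With the same random bits, the learner acts identically in the two games until that run ends. Each prediction in the run is a mistake in at least one of the games. So the $j$th flipped run contains at most $2M$ predictions in expectation.

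With at most $k-1$ flips, no flip occurs in a comb of order $1$. If the adversary ends in a comb $(x,y)$ of order $1$, let $f$ be a member of that comb's class with $f(x)=y$. Otherwise let $f$ be a member of the class $V_m$ of the comb in which it ends. By the definition of a comb, $f$ predicts the correct label in every round, except possibly in the rounds spent at a tooth $a<m$ where a flip occurred. At such a tooth:
\begin{itemize}[nosep]
\item In case (a), the only run is the flipped one, and $f(x_a)=z_a$.
\item In case (b), the only run is the flipped one, and $f(x_a)\in\{z_a,\bot\}$.
\item In case (c), at most $L-1$ rounds precede the flipped run. Since $V_m\neq\emptyset$ we have $y_a=g(x_a)$, and hence $f(x_a)=\bot$.
\end{itemize}
So $f$ is error-free. In case (a), $A_T^*=0$. In the other cases $\E[A_T^*]\le(k-1)(2M+L)=o(R)$, because $T/R=o(R)$ and $L=o(R)$. Thus $\E[A_T]\le(1+o(1))R$.

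In cases (a) and (b), freezing requires $m-1$ abstentions, which has probability $o(1)$ by Markov's inequality. In case (c) it requires $(m-1)L\ge T$ rounds, so no round is frozen. Every round not counted by $U$ is an abstention, a mistake, a prediction in a flipped run, or frozen. Each of these kinds has expected number $o(T)$, so $\E[U]\ge(1-o(1))T$.

\medskip\noindent\textbf{Step 2: flipping the rest of a run.} Modify $\mathfrak A_{k-1}$ by drawing one more uniform round $\sigma$, and changing the label from round $\sigma$ to the end of its run. The learner's actions are unchanged until that run ends. If $\sigma$ is the $l$th last of the $u_i$ correct predictions in run $i$ of the original game, then the learner makes at least $l$ mistakes. Hence $M\ge\frac1T\E\sum_iu_i(u_i+1)/2$, and
\begin{equation}\label{eq:diag}
\E\sum_iu_i^2\le2TM .
\end{equation}

\noindent\textbf{Step 3: adding a trigger.} In the game against $\mathfrak A_k$, let $Z_j$ be the number of mistakes in the run at which trigger $j$ points, provided that no other trigger points at it. Otherwise let $Z_j=0$. Then $\sum_jZ_j\le M_T$. The adversary is symmetric in its triggers, so $k\,\E[Z_k]\le M$ in this game.

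Couple this game with the one in which trigger $k$, say $(\sigma,h)$, is removed. The two games agree until run $i(\sigma)+h$ begins, and they have the same contexts and actions within that run. If $u_{i(\sigma)+h}>0$ in the reduced game, then the run is not frozen and no other trigger points at it. Its correct predictions are then mistakes in the full game. So $Z_k\ge u_{i(\sigma)+h}$. The pair $(\sigma,h)$ is independent of the reduced game, and given that game, $i(\sigma)=i$ has probability at least $u_i/T$. Therefore
\begin{equation}\label{eq:offdiag}
\E\sum_{h=1}^{H-1}2(H-h)\sum_iu_iu_{i+h}\le H(H-1)\,\frac{TM}{k}.
\end{equation}

\noindent\textbf{Step 4: van der Corput's inequality.} The window sums $u_{j+1}+\dots+u_{j+H}$, for $j\in\mathbb Z$, add up to $HU$, and at most $A_T+H$ of them are non-zero. By Cauchy--Schwarz,
\[
\frac{H^2U^2}{A_T+H}\le\sum_j(u_{j+1}+\dots+u_{j+H})^2=H\sum_iu_i^2+\sum_{h=1}^{H-1}2(H-h)\sum_iu_iu_{i+h}.
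\]
Take expectations, and use $\E[U^2/(A_T+H)]\ge(\E U)^2/(\E A_T+H)$, which is again Cauchy--Schwarz. With \eqref{eq:diag} and \eqref{eq:offdiag} we obtain
\[
\frac{(\E U)^2}{\E A_T+H}\le TM\Big(\frac2H+\frac1k\Big).
\]
By Step 1, the left side is at least $(1-o(1))T^2/R$. Since $H\to\infty$, this gives $M\ge(k-o(1))T/R$. \qed

\section{Analysis of \textsc{propose-and-audit}}

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}

Call the period during which $\eta=2^{-j}$ epoch $j$. It is \emph{complete} if it ends with a reset. The choice of $s_t$ gives $\pi_t(1-s_t)=(1-\pi_t)s_t/4$, so line~\ref{line:reweight} preserves the total weight. Within an epoch, the total weight therefore starts at $N$ and never increases. It stays positive, because an expert that agrees with $f^*$ is never set to zero. Fix such an expert, and let
\[
\delta_t:=(1-s_t)\ind\{f^*(X_t)\ne\bot\}-\tfrac12s_t\ind\{f^*(X_t)=\bot\}.
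\]
For $v\in[0,1]$ we have $1+v\ge2^v$ and $1-v/4\ge2^{-v/2}$. So in round $t$ the weight of this expert is multiplied by at least $2^{\eta\delta_t}$. Its weight is always at most $N$, and is at most $N^{-2}$ at the end of a complete epoch. The sum of $\delta_t$ over epoch $j$ is thus at most $2^j\log_2N$, and is at most $-2^{j+1}\log_2N$ if the epoch is complete. If $J$ epochs are complete, then
\begin{equation}\label{eq:delta}
\sum_t\delta_t\le\big(2^J-2(2^J-1)\big)\log_2N\le\log_2N .
\end{equation}
Since $\delta_t\ge-1/2$, a complete epoch $j$ has at least $2^{j+2}$ rounds. So there are at most $\log_2T$ epochs in all.

\begin{proof}[Proof of the mistake bounds]
Let $\chi_t$ be the fraction of the total weight removed in line~\ref{line:kill}. The product of $1-\chi_t$ over all rounds of an epoch but the last exceeds $N^{-3}$. Hence
\[
\sum_t\chi_t\le(3\ln N+1)\log_2T\le B/8 .
\]
Condition on the past and on $(X_t,Y_t)$, and suppose that $\tY_t\ne Y_t$. The label $Y_t$ has no more weight than $\tY_t$, so the experts that err hold a fraction at least $\pi_t/2$ of the weight. Line~\ref{line:reweight} does not reduce this fraction. The learner abstains with probability at least $\rho_t$. So the conditional mean of $\chi_t$ is at least $\rho_t\pi_t/2\ge\rho_ts_t/8$. Summing over $t$ proves \eqref{eq:found}.

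Every mistake is a wrong proposal. By \eqref{eq:found}, at most $B/b$ of these follow the alarm in expectation. This is the first part of \eqref{eq:alarm}.
\end{proof}

\begin{proof}[Proof of the excess abstention bound]
Let $Q=\sum_tS_tC_t$, so that $A_T=Q+\sum_t(1-S_t)$. Let $G'=\sum_ts_t\ind\{f^*(X_t)=\bot\}$. Then $\sum_t(1-s_t)-A_T^*=\sum_t\delta_t-G'/2$, and \eqref{eq:delta} gives
\[
\E[A_T-A_T^*]\le\E[Q]+\log_2N-\E[G']/2 .
\]
Since $f^*$ is chosen in hindsight, we compare $G'$ with $G$ uniformly over the experts. For a fixed $\xi$, the variable $\exp\big(\sum_t(S_t-2s_t)\ind\{\xi_t=\bot\}\big)$ has mean at most $1$, because $1+(e-1)s\le e^{2s}$. Summing over $\xi$ and using Jensen's inequality yields $\E[G-2G']\le\ln N$. Therefore
\[
\E[A_T-A_T^*]\le\E[Q]-\E[G]/4+B .
\]
If $S'$ proposals follow the alarm, then $\E[Q]=\E[Q_0]+b\,\E[S']$. Since $b\le1/4$ and $bT\le n/4$, we have $bS'\le\frac14\min(n,S)\ind\{\text{alarm}\}\le(G+\Delta)/4$. The second part of \eqref{eq:alarm} follows.
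\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:first}

Let $k=D_m(\F)$, and use the first auditor. By Lemma~\ref{lem:chain}, there are at most $nkm$ doubtful proposals. Let $W_1$ be the number of them that are wrong. By \eqref{eq:found}, $\E[W_1]\le B/q$.

A routine proposal that is audited and wrong lowers $D_m$ of every live copy, since it is doubtful for none of them. There are thus at most $k$ such proposals. Each wrong routine proposal is audited with conditional probability $p$, so the expected number of wrong routine proposals is at most $k/p$. Hence
\[
\E[W_0]\le k/p+B/q,\qquad\E[Q_0]\le pT+qnkm .
\]

We claim that $\Delta\le W_1$. If $f^*=f_\bot$, then $G=S$ and $\Delta=0$. Otherwise, the alarm implies that $f^*$ has been removed from every copy. A restriction to $V^+_{X_t,Y_t}$ never removes an error-free function. So each copy lost $f^*$ at a doubtful proposal with $f^*(X_t)\ne\tY_t$, and these $n$ rounds are distinct. In each of them, either the proposal is wrong or $f^*(X_t)=\bot$. Thus $G\ge n-W_1$, which proves the claim. Lemma~\ref{lem:base} now gives
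\[
\E[M_T]\le\frac kp+\frac Bq+\frac Bb,\qquad\E[A_T-A_T^*]\le pT+qnkm+\frac B{4q}+B .
\]

Put $\Lambda=\min(R,T/R)$, and choose
\[
p=\frac{(1-3\eps)R}{T},\qquad q=\frac{B}{\eps\Lambda},\qquad b=\frac{BR}{\eps T}.
\]
The hypothesis $5mkB^2\le\eps^3\Lambda$ ensures that $p\le1$, $b\le q\le1/4$ and $B\le\eps R$. Since $n\le5BR/\eps$, it also gives $qnkm\le\eps R$. As $B/q=\eps\Lambda$, the expected excess abstention is at most $R$. The expected number of mistakes is at most $\big(k/(1-3\eps)+2\eps\big)T/R\le(1+8\eps)kT/R$. \qed

\subsection{Proof of Theorem~\ref{thm:small}}\label{app:second}

Fix $m$ such that $D^\circ_m(\F)=D^\circ(\F)=:k$. With $\lambda=\ln^3T$, set
\[
q=b=\frac{\lambda R}{T},\qquad r=\frac{\lambda^3R}{T},\qquad\beta=\frac1{rT},\qquad\theta=\frac\lambda R .
\]
The rate $p\le R/T$ is chosen at the end. We have $rn=O(\lambda^4R^2/T)\to0$, since $\alpha<1/2$, and $\theta^k/\beta^{k-1}=\lambda^{4k-3}/R\to0$. So for large $T$, each of $q,r,\beta,\theta$ is at most $1/4$, and
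\begin{equation}\label{eq:large}
rn\le\frac18,\qquad\theta^k\le\frac{\beta^{k-1}}{128K^{km}} .
\end{equation}

For a live class $V$, let $h_V(x)$ be a label $y$ that maximises $D^\circ_m(V_{x,y})$. Call $x$ \emph{contested} for $V$ if at least two labels $y$ have $D^\circ_m(V_{x,y})=D^\circ_m(V)$. Consider any sequence of restrictions $V\to V_{x,y}$ of live classes, starting from $\F$. It has two properties.
\begin{enumerate}[label=(P\arabic*),nosep]
\item At most $k(m-1)$ steps are contested. This follows from the strict version of Lemma~\ref{lem:chain}, since at a contested context every label is doubtful.
\item Every uncontested step with $y\ne h_V(x)$ lowers $D^\circ_m$.
\end{enumerate}
Define a law on labels by
\[
P_V(y\mid x)=\begin{cases}1/K&\text{if $x$ is contested for $V$,}\\(1-\beta)\ind\{y=h_V(x)\}+\beta/K&\text{otherwise.}\end{cases}
\]

\noindent\textbf{The second auditor} Maintain a finitely supported measure $\nu$ on live classes, initially a unit mass at $\F$. Write $|\nu|$ for its total mass. A proposal is \emph{routine}, with rate $p$, if $\nu\{V:h_V(X_t)\ne\tY_t\}\le\theta|\nu|$. Otherwise it is \emph{doubtful}, with rate $q$. After each proposal, do the following.
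\begin{enumerate}[nosep]
\item If it was audited, delete the mass of every $V$ with $h_V(X_t)\ne Y_t$.
\item Let every $V$ keep a fraction $1-r$ of its mass, and send a fraction $rP_V(y\mid X_t)$ to $V_{X_t,y}$ for each $y\in\Y$. Delete any mass that is sent to a class that is not live.
\item Raise the alarm if $|\nu|\le\theta^k$.
\end{enumerate}

\medskip\noindent\textbf{Counts up to the alarm} The total mass never increases. A routine proposal that is audited and wrong multiplies it by at most $\theta$, so this happens at most $k$ times. A doubtful proposal that is audited and correct multiplies it by at most $1-\theta$, so this happens at most $1+k\ln(1/\theta)/\theta=o(R)$ times. By \eqref{eq:found}, the expected number of wrong doubtful proposals is at most $B/q$, and the expected number of those that are audited is at most $B$. Thus
\begin{equation}\label{eq:counts}
\E[W_0]\le k/p+B/q,\qquad\E[Q_0]\le pT+o(R).
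\end{equation}

\noindent\textbf{The ghost} For the analysis only, \emph{sample} each round with probability $r$, independently of the other rounds and of the game. The ghost's class starts as $\F$. At the end of each sampled proposal, its class $V$ is replaced by $V_{X_t,Y_t}$. A \emph{ghost error} is a proposal, no later than the alarm, at the start of which the ghost's class $V$ is live and has $h_V(X_t)\ne Y_t$.

By (P1) and (P2), at most $km$ ghost errors are sampled. Whether round $t$ is a ghost error is independent of whether it is sampled. So the expected number of ghost errors is at most $km/r$. Each is audited with conditional probability at most $q$, and therefore
\begin{equation}\label{eq:ghost}
\P(\text{some ghost error is audited})\le kmq/r=km/\lambda^2 .
\end{equation}

\noindent\textbf{The shortfall} Fix a complete play of the game in which $\Delta>0$. In this play the alarm is raised, $G<n$, and $f^*\ne f_\bot$. Only the sample remains random. Consider three events:
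\begin{enumerate}[label=(E\arabic*),nosep]
\item $f^*$ abstains on no sampled proposal.
\item At most $2rT$ rounds are sampled.
\item No ghost error is audited.
\end{enumerate}
Event (E1) fails with probability at most $rn\le1/8$, and (E2) fails with probability at most $1/2$.

Unroll the auditor's updates along this play. The mass $|\nu|$ at the alarm is the expectation, over the sample, of a sum over all assignments of labels to the sampled proposals up to the alarm. Each assignment determines a path of classes. It contributes the product of its factors $P_V(y\mid X_t)$ if that path is never deleted, and zero otherwise. We keep only the assignment of the true labels, whose path is that of the ghost.

Suppose that all three events hold. By (E1), the ghost's class always contains $f^*$, so it stays live. By (E3), it is never deleted after an audit. By (P1) and (P2), it takes at most $k(m-1)$ contested steps, and at most $k-1$ uncontested steps with $Y_t\ne h_V(X_t)$. With (E2), its contribution is at least
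\[
K^{-k(m-1)}\,(\beta/K)^{k-1}\,(1-\beta)^{2/\beta}\ge\frac{\beta^{k-1}}{16K^{km}} .
\]
But $|\nu|\le\theta^k$ at the alarm. By \eqref{eq:large}, the three events hold together with probability at most $1/8$. So, given the play, (E3) fails with probability at least $1-\frac18-\frac12-\frac18=\frac14$.

Averaging over plays and using \eqref{eq:ghost}, we get $\P(\Delta>0)\le4km/\lambda^2$. Since $\Delta\le n=O(\lambda R)$, it follows that $\E[\Delta]=o(R)$. Now Lemma~\ref{lem:base}, \eqref{eq:counts} and $B=o(\lambda)$ give
\[
\E[M_T]\le k/p+o(T/R),\qquad\E[A_T-A_T^*]\le pT+o(R).
\]
The error terms depend on neither $p$ nor the adversary. A suitable choice of $p=(1-o(1))R/T$ completes the proof. \qed

\section{Stochastic Adversaries}\label{app:stoch}

This section proves Theorem~\ref{thm:stoch}.

\begin{proof}[Proof of the lower bound]
This is the argument of \cite[Theorem 5]{GKCS}, with its constant retained. Take $x$ and labels $y\ne z$ such that $f(x)=y$ for some $f\in\F$. Under the point mass at $(x,y)$ we have $A_T^*=0$, so the learner's number of abstentions $A$ has mean at most $R$. Now change each label to $z$ independently with probability $\gamma=1/R\le1/2$, and give the learner the same random bits. Given those bits, its feedback is unchanged with probability $(1-\gamma)^A$. On that event it makes $T-A$ predictions, each wrong with probability at least $\gamma$. By Jensen's inequality,
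\[
\E[M_T]\ge\gamma\,\E\big[(1-\gamma)^A(T-A)\big]\ge\gamma\big((1-\gamma)^RT-R\big)=(1/e-o(1))\,T/R .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound]
Partition $\X$ into $J<\infty$ \emph{cells}, on each of which every $f\in\F$ is constant. If two labels occur in a cell, then $f^*$ abstains on all of it. In this proof, put
\[
\lambda=\lceil\ln T\rceil,\qquad n=\lfloor(1-2/\lambda)R\rfloor,\qquad a=\lfloor R/(J\lambda)\rfloor .
\]
The \emph{leading label} of a cell is its most frequent label in the first $n$ rounds. A cell is \emph{eligible} if it is visited at least $n/(2\lambda^2)$ times in these rounds, and between $1$ and $\lambda^2$ of the visits have a label other than the leading one. The learner follows the first applicable rule below.
\begin{enumerate}[nosep]
\item Abstain in the first $n$ rounds.
\item If there is an eligible cell, fix one. Abstain through round $\lambda n$, and then predict the leading label on the next $\lambda n$ visits to that cell.
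\item Abstain on the first $a$ visits to each cell.
\item If only one label has been observed in the current cell, predict it. Otherwise abstain.
\end{enumerate}

For a given cell, let $\mu$ be its probability. Fix a most probable label in it, and call the others \emph{minority} labels. Let $\gamma$ be the probability that a round falls in the cell and has a minority label. The cell is \emph{light} if $\mu<\lambda^{-2}$. Otherwise it is \emph{noisy} if $\gamma>2\lambda/n$, and \emph{quiet} if not. By Chernoff bounds and a union bound over cells and labels, the following hold except with probability $O(T^{-2})$, uniformly over the law.
\begin{enumerate}[label=(\roman*),nosep]
\item Each eligible cell has $\mu\ge1/(4\lambda^2)$, and a round falls in it with a non-leading label with probability at most $2\lambda^2/n$.
\item Each cell with $\mu\ge1/(4\lambda^2)$ is visited at least $\lambda n$ times after round $\lambda n$.
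\item Each noisy cell shows two labels in the first $n$ rounds.
\item In the first $n$ rounds, each quiet cell is visited at least $n/(2\lambda^2)$ times, and shows a minority label at most $\lambda^2$ times.
\end{enumerate}
The exceptional event contributes $O(1/T)$ to either metric.

The competitor abstains whenever rule 4 does, and also whenever rule 2 predicts. By (i) and (ii), the predictions of rule 2 therefore offset its abstentions. So $\E[A_T-A_T^*]\le n+Ja+O(1/T)\le R$ for large $T$.

By (i), rule 2 makes at most $\lambda n\cdot8\lambda^4/n=8\lambda^5$ mistakes in expectation. A mistake under rule 4 requires that the first $a$ labels in the cell agree, and that the current label differs from them. Given the sequence of cells, this has probability at most $1/a$, by exchangeability. So the light cells contribute at most $JT/(\lambda^2a)=o(T/R)$. By (iii), rule 4 never predicts in a noisy cell.

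By (iv), a mistake under rule 4 in a quiet cell requires a minority label in the current round, with none observed in that cell before. Let $\Gamma$ be the sum of $\gamma$ over the quiet cells. The plays in which no quiet cell shows a minority label in the first $n$ rounds contribute at most
\[
T\,\Gamma(1-\Gamma)^n\le T/(en).
\]
In the other plays some quiet cell is eligible, by (iv), so all labels through round $\lambda n$ are observed. These plays contribute at most $T\sum\gamma(1-\gamma)^{\lambda n}\le JT/(\lambda n)$, where the sum is over quiet cells. Altogether, $\E[M_T]\le(1/e+o(1))T/R$.
\end{proof}

\end{document}
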